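# Signed Categorical Back-ups: Distributional RL with the Optimal Number of Atoms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many atoms a fixed mixture representation needs for distributional policy evaluation with linear back-ups. Let $H=1/(1-\gamma)$ and let $\varepsilon\le 1$ be the target Wasserstein error. If back-ups must preserve probability distributions, $\Theta(H^{3/2}/\varepsilon)$ atoms are necessary and sufficient, and the projection used by C51 is optimal. If each back-up may create negative mass $\kappa\le1$ while the weights stay bounded, the answer is $\Theta\big(H/(\varepsilon\sqrt{1-\gamma+\kappa})\big)$. The upper bound comes from a new contractive operator on signed measures. The lower bound comes from a limit on how accurately a Markov chain can keep time.

## 1 Introduction

Distributional reinforcement learning (RL) approximates the law of the random return $\sum_t\gamma^tR_t$ (Bellemare et al., 2017). The standard approach stores weights on $m$ fixed atoms and rounds each back-up onto them. Rounding errors build up over the horizon $H=1/(1-\gamma)$, so $m$ has to exceed what the target distribution alone would require.

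The size of this overhead has been unclear. Any distribution on $[0,H]$ can be described to Wasserstein error $\varepsilon$ with $O(H/\varepsilon)$ atoms, and a recent moment-matching method needs only $O(H/\varepsilon)$ statistics (arXiv:2612.18265). In contrast, finite-sample analyses of categorical temporal-difference (TD) learning ask for order $H^3/\varepsilon^2$ atoms (Peng et al., 2024; Kaya and Hashemi, 2026). Adding up worst-case rounding errors gives $H^2/\varepsilon$. One might hope to close the gap with a better grid, smoother components or another rounding rule.

We show that none of these can close it, and that negative mass can. The idea comes from off-policy distributional Q($\lambda$) (Tang et al., 2024). That operator adds signed corrections of total mass zero, lets its iterates leave the space of distributions, and measures progress by distances between CDFs. Its corrections cancel a mismatch between two policies. Ours cancel the mismatch between the rounded back-up and the exact one.

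**The price of positivity.** Every linear scheme that preserves probability distributions needs $\Omega(H^{3/2}/\varepsilon)$ components, whatever its components and update matrices are. The usual categorical projection attains this bound.

**Signed back-ups.** We construct an operator on signed categorical measures whose rounding errors do not accumulate (Section 3). It is contractive, and its fixed point is essentially a single smoothing of the true return distribution. With any fixed allowance of negative mass, $O(H/\varepsilon)$ atoms suffice.

**Trading negative mass for atoms.** Between these two cases, we determine the optimal number of atoms up to absolute constants (Section 4). The upper bounds carry over to TD learning (Section 5).

## 2 Background

Fixing a policy $\pi$ in a finite Markov decision process gives a Markov reward process (MRP). From state $x$ it draws a reward $R\in[0,1]$, with finitely many possible values, and a next state $X'$. The return from $x$ lies in $[0,H]$ and has law $\eta^\pi(x)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

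### 2.1 Linear schemes

For signed measures of unit mass, let $\ell_p(\eta,\eta')=\|F_\eta-F_{\eta'}\|_{L^p(\mathbb R)}$, where $F$ is the CDF. On distributions, $\ell_1$ is the 1-Wasserstein distance and $\ell_2$ is the Cramér distance.

A *scheme of size $m$* consists of:

- probability measures $\nu_1,\dots,\nu_m$ on $\mathbb R$, called components;
- a real $m\times m$ matrix $B_r$ with unit row sums for each $r\in[0,1]$;
- an initial row vector $p_0$ with unit sum.

All of these may depend on $\gamma$. Starting from $p_0(x)=p_0$, the scheme computes
$$p_{k+1}(x)=\mathbb E\big[p_k(X')B_R\mid X=x\big],\qquad \eta_k(x)=\sum_i p_{k,i}(x)\,\nu_i .$$

Its *negative mass* is $\sup_{r,i}\sum_j\max\{-B_r(i,j),0\}$. It is *$M$-stable* if $\|p_k(x)\|_1\le M$ for all MRPs, $k$ and $x$. A scheme that starts from a probability vector and has no negative mass is automatically 1-stable. The *error* of a scheme is
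$$\sup_{\text{MRP},\,x}\ \limsup_{k\to\infty}\ \ell_1\big(\eta_k(x),\eta^\pi(x)\big).$$
We write $\mathcal E(m,\kappa)$ for the infimum of the error over 2-stable schemes of size at most $m$ and negative mass at most $\kappa$.

For upper bounds it is enough to consider deterministic rewards. Say that a scheme *tracks within $e$* if, for all $k\ge0$ and $r_1,\dots,r_k\in[0,1]$,
$$\ell_1\Big(\sum_i(p_0B_{r_1}\cdots B_{r_k})_i\,\nu_i,\ \delta_{G_k}\Big)\le e,\qquad G_k=\sum_{t=1}^k\gamma^{k-t}r_t .$$
Since $p_k(x)=\mathbb E[p_0B_{R_{k-1}}\cdots B_{R_0}\mid X_0=x]$, convexity then gives $\ell_1(\eta_k(x),\eta^\pi(x))\le e+\gamma^kH$. Stability can be checked on deterministic sequences for the same reason.

| Method | Negative mass | Size for error $\varepsilon\le1$ |
|---|---|---|
| Categorical, earlier TD analyses | $0$ | $O(H^3/\varepsilon^2)$ |
| Categorical, optimal at $\kappa=0$ | $0$ | $\Theta(H^{3/2}/\varepsilon)$ |
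| Optimal signed scheme | $\kappa\le 1$ | $\Theta\big(H/(\varepsilon\sqrt{1-\gamma+\kappa})\big)$ |
| Moment matching | not a mixture scheme | $O(H/\varepsilon)$ |

*Table 1: Number of parameters per state. The two middle rows follow from Theorem 3.*

### 2.2 Categorical representation

The categorical scheme has $m\ge2$ equally spaced atoms on $[0,H]$ and starts at the atom $0$. The row of $B_r$ for atom $z$ splits unit mass between the two neighbors of $\gamma z+r$ so as to preserve the mean (Rowland et al., 2018). The standard martingale analysis of stochastic rounding gives our baseline. All proofs are in Appendix A.

**Lemma 1 (Categorical error).** The categorical scheme tracks within
$$\min\Big\{\frac{H^{3/2}}{2(m-1)},\ \frac H{\sqrt{m-1}}\Big\}.$$

## 3 The signed categorical operator

Positive rounding blurs the distribution a little at every step. We undo this blur at low frequencies, where doing so costs little negative mass.

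Write $\hat f(\omega)=\int f(x)e^{-i\omega x}dx$. Fix a nonzero, smooth, even function $b\ge0$ that is supported in $[-\frac12,\frac12]$ and nonincreasing on $[0,\infty)$. Define $h$ by $\hat h=(b*b)/(b*b)(0)$.

Then $h$ is a probability density, being a normalized square. The function $\hat h$ is smooth, even, supported in $[-1,1]$ and nonincreasing on $[0,\infty)$. Also $0\le\hat h(\omega)\le e^{-c\omega^2}$, because $\hat h''(0)<0$ and $\hat h<1$ away from $0$. Fix a smooth even cutoff $0\le\chi\le1$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

For a width $\sigma\ge2$ such that $\rho:=H/\sigma^2\ge1$, define
$$w(u)=1-(1-\chi(u))(1-\hat h(u/\sigma)),\qquad g(u)=\hat h(u)^{24}+\rho^{-8},$$
$$\hat\psi(u/\sigma)=w(u)\,\frac{g(u)}{g(\gamma u)}.\tag{1}$$
The factor $w$ removes the damping of frequencies below $1/\sigma$. The ratio $g(u)/g(\gamma u)$ smooths the resulting frequency cutoff in the fixed point, which keeps the weights bounded.

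Let $m\ge4$, $N=\lfloor(m-1)/3\rfloor$ and $\Delta=H/N$. The atoms are $j\Delta$ for $-N\le j\le2N$. For a function $f$, let $f[y]$ be the sequence $(f(j-y))_{j\in\mathbb Z}$. Let $\Pi$, acting on the right, move all mass outside $\{-N,\dots,2N\}$ to the nearer endpoint. The *signed categorical back-up* is
$$\tilde B_r(i,\cdot)=\psi[\gamma i+r/\Delta],\qquad B_r=\tilde B_r\Pi,\tag{2}$$
where the rows of $B_r$ are restricted to $-N\le i\le 2N$.

### 3.1 Negative mass of the back-up

The kernel $\psi$ is the positive kernel $h$ plus a small correction of total mass zero.

**Lemma 2 (Negative mass).** Each row of $B_r$ sums to one and has negative mass at most $C_1/\sigma^2$, for an absolute constant $C_1\ge4$.

### 3.2 Fixed point and contraction

Set $W(u)=\prod_{t\ge0}w(\gamma^tu)$ and define $\varphi$ by $\hat\varphi(u/\sigma)=g(u)W(u)/g(0)$. On the infinite grid, the back-up moves this profile without changing its shape.

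**Lemma 3 (Exact transport).** For all $y\in\mathbb R$ and $r\in[0,1]$, we have $\varphi[y]\tilde B_r=\varphi[\gamma y+r/\Delta]$. Moreover, $\varphi[y]$ sums to one and
$$|\varphi(x)|\le C\sigma^{-1}(1+|x|/\sigma)^{-7},\qquad \|\varphi[y]\|_1\le1+C/\rho .$$

**Lemma 4 (Contraction).** For every MRP, the operator defined by (2) is a $\gamma^{1/4}$-contraction on unit-mass signed categorical measures, under the supremum over states of $\ell_2$.

Tang et al. (2024) obtain contraction by summing the absolute values of signed weights, which tolerates negative mass of order $1-\gamma$. Theorem 2 below shows that this amount saves at most a constant factor in atoms. Lemma 4 uses cancellation and has no such restriction.

**Theorem 1 (Approximation error).** There is an absolute constant $C_0\ge C_1$ with the following property. Let $m\ge H$ and $C_0(1-\gamma)\le\kappa\le1$. With $\sigma=\sqrt{C_1/\kappa}$ and $p_0=\varphi[0]\Pi$, the signed categorical scheme is 2-stable, has negative mass at most $\kappa$, and tracks within $CH/(m\sqrt\kappa)$.

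## 4 The optimal number of atoms

Suppose an MRP pays one constant reward for $t$ steps and another constant reward afterwards. To report the return, a scheme must in effect count to $t$. The next lemma limits how well it can count, even when it has arbitrarily many auxiliary states.

**Lemma 5 (Markov clocks).** For each $\beta\in(0,1]$ there is $c_\beta\in(0,1]$ such that the following holds. Let $(S_t)$ be a time-homogeneous Markov chain on a finite set. Let $J$ be a set of $n$ states with real labels $\tau(i)$. If $D\ge1$, $T\ge1$ is an integer, and
$$\sum_{t=0}^{T-1}\mathbb P\big(S_t\in J,\ |\tau(S_t)-t|\le D\big)\ge\beta T,$$
then $n+D\sqrt n\ge c_\beta T$.

Because $\beta$ may be small, the lemma also applies to a signed scheme once its matrices are replaced by their normalized absolute values.

**Theorem 2 (Lower bound).** For each $M\ge1$ there is $c_M>0$ such that, for all $m,\gamma,\kappa$, every $M$-stable scheme of size $m$ and negative mass at most $\kappa$ has error at least
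$$c_M\,\frac Hm\,\max\left\{1,\ \sqrt{\frac{\min\{1,m/H\}}{1-\gamma+\kappa}}\right\}.$$
The bound holds already on deterministic MRPs with two reward values.

Combining the bounds gives our main result.

**Theorem 3 (Optimal representation size).** For all $\gamma\in[0,1)$ and $m\ge2$,
$$\mathcal E(m,0)\asymp\frac Hm\sqrt{\min\{m,H\}},$$
and the categorical scheme attains this order. If also $m\ge H$, then for all $\kappa\in[0,1]$,
$$\mathcal E(m,\kappa)\asymp\frac H{m\sqrt{1-\gamma+\kappa}}.$$
For $0<\varepsilon\le1$ and $\kappa\in[0,1]$, the least size that achieves error $\varepsilon$ is $\Theta\big(H/(\varepsilon\sqrt{1-\gamma+\kappa})\big)$.

Negative mass above $1$ gives no further gain in order, since Theorem 2 always gives error $\Omega(H/m)$.

## 5 Temporal-difference implementation

Given a transition $(x,r,x')$ and a step size $\alpha\in[0,1]$, the TD version of a scheme updates
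$$p(x)\leftarrow(1-\alpha)p(x)+\alpha\,p(x')B_r.$$
Nonparametric TD makes the same update on measures, using the exact pushforward by $z\mapsto r+\gamma z$.

**Corollary 1 (Transfer to TD).** Suppose a scheme tracks within $e$. Run its TD version from $p_0$ and nonparametric TD from $\delta_0$, with the same transitions and step sizes. The two estimates are within $e$ in $\ell_1$ at every state and every time.

With a generative model, nonparametric TD reaches 1-Wasserstein error $\varepsilon\in(0,1)$ with high probability after $\tilde O(H^3/\varepsilon^2)$ synchronous iterations (Peng et al., 2024). That guarantee therefore holds with $O(H^{3/2}/\varepsilon)$ atoms for categorical TD, and with $O(H/\varepsilon)$ atoms when $\kappa$ is a positive constant.

## 6 Related work

**Signed and linear representations.** Signed categorical measures appear in Bellemare et al. (2019) for linear function approximation, in Tang et al. (2024) for off-policy learning, and in Wiltzer et al. (2024) for vector rewards. These works bound the error of particular algorithms. Linear back-ups through reward-indexed matrices are studied by Wenliang et al. (2024). The parameter count $O(H/\varepsilon)$ was previously attained with moments (arXiv:2612.18265). To our knowledge, the lower bound over all stable schemes and the trade-off in $\kappa$ are new.

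**Numerical transport.** Godunov (1959) showed that positivity limits the order of accuracy of linear difference schemes. Theorem 2 is a barrier in that spirit, but it assumes no locality, consistency or grid structure. Lemma 1 follows the probabilistic view of numerical diffusion in Delarue and Lagoutière (2011). Damping only high frequencies, as $w$ does, is the idea of spectral viscosity (Tadmor, 1989).

**Finite memory.** Aldous and Shepp (1987) proved that an absorption time of a continuous-time chain with $n$ transient states has relative variance at least $1/n$. Lemma 5 is a related statement in probability that allows auxiliary states. Leighton and Rivest (1986) found the order $1/m$ for the mean squared error of an $m$-state machine estimating a coin's bias. That is the counterpart of our case $\kappa=0$, $m\ll H$. Our proof uses loop erasure (Lawler, 1980) and the Fourier method of Esseen (1966).

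## 7 Conclusion

Preserving probability distributions costs a factor $\sqrt H$ in atoms, and signed corrections recover this factor at the rate given by Theorem 3. For coarse grids with $m<H$ and $\kappa>0$, we have a lower bound but no matching construction in general. The lower bound does not cover nonlinear decoders, state-dependent supports such as quantiles, or unbounded weights. We have not evaluated the operator empirically.

## Appendix A: Proofs

We use two standard Fourier facts. For a sequence $p$, write $\hat p(\omega)=\sum_jp_je^{-i\omega j}$.

**(F1)** If $\hat f$ is smooth and supported in $[-1,1]$, then $f[y]$ has transform $e^{-i\omega y}\hat f(\omega)$ on $[-\pi,\pi]$. This is Poisson summation.

**(F2)** Suppose $u\mapsto\hat f(u/\sigma)$ is smooth and compactly supported, and its derivatives of orders $0,\dots,j$, with $j\le7$, have $L^1$ norm at most $K$. Then integration by parts gives $|f(x)|\le CK\sigma^{-1}(1+|x|/\sigma)^{-j}$.

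We have $0\le w\le1$, $w(u)=0$ for $|u|\ge\sigma$, and $g(u)\le g(\gamma u)$. So $\hat\psi$ is smooth and supported in $[-1,1]$, with $0\le\hat\psi\le1=\hat\psi(0)$. By (F1), every summable $p$ satisfies
$$\widehat{p\tilde B_r}(\omega)=\hat\psi(\omega)\,e^{-i\omega r/\Delta}\,\hat p(\gamma\omega),\qquad|\omega|\le\pi.\tag{3}$$

### Proof of Lemma 1 (Categorical error)

Here the spacing is $\Delta=H/(m-1)$. The vector $p_0B_{r_1}\cdots B_{r_k}$ is the law of $Z_k$, where $Z_0=0$ and $Z_t=\gamma Z_{t-1}+r_t+\xi_t$. The rounding errors $\xi_t$ are martingale differences.

The conditional variance of $\xi_t$ is $d(\Delta-d)$, where $d$ is the distance from $\gamma Z_{t-1}+r_t$ to the nearest atom. Since $Z_{t-1}$ is an atom, $d\le|r_t-(1-\gamma)Z_{t-1}|\le1$. Hence
$$\mathbb E(Z_k-G_k)^2=\sum_t\gamma^{2(k-t)}\,\mathbb E\xi_t^2\le H\min\{\Delta^2/4,\Delta\}.$$
Taking square roots bounds $\mathbb E|Z_k-G_k|$ as claimed. ∎

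### Proof of Lemma 2 (Negative mass)

The rows sum to one by (F1).

Let $\zeta=\max\{\hat h(u),\rho^{-1/3}\}\le1$. Then $g(u)\ge\zeta^{24}$, and $|g^{(j)}(u)|\le C\zeta^{24-j}$ for $1\le j\le3$. Therefore $|(\log g)^{(j)}|\le C\rho^{j/3}\le C\rho$ for these $j$. Put
$$d(u)=\log\frac{g(u)}{g(\gamma u)}=\int_\gamma^1u\,(\log g)'(su)\,ds\ \le0 .$$
Since $H\ge\sigma^2\ge4$, we have $\gamma\ge3/4$, so $d$ vanishes outside $[-2,2]$. Its derivatives of orders $0,1,2$ are bounded by $C(1-\gamma)\rho=C\sigma^{-2}$. Consequently
$$\hat\psi(u/\sigma)-\hat h(u/\sigma)=w(u)(e^{d(u)}-1)+\chi(u)(1-\hat h(u/\sigma))$$
is supported in $[-2,2]$ and has $C^2$ norm at most $C\sigma^{-2}$. For the last term we used $\hat h(0)=1$ and $\hat h'(0)=0$.

By (F2) with $j=2$, we get $\|(\psi-h)[y]\|_1\le C\sigma^{-2}$ for all $y$. Since $h\ge0$, this bounds the negative mass of $\psi[y]$. The map $\Pi$ only merges entries, so it cannot increase negative mass. ∎

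### Proof of Lemma 3 (Exact transport)

The product defining $W$ is locally finite, because $w=1$ on $[-1,1]$. Thus $\hat\varphi$ is smooth and supported in $[-1,1]$, with $\hat\varphi(0)=1$. From $W(u)=w(u)W(\gamma u)$ we get $\hat\psi(\omega)\hat\varphi(\gamma\omega)=\hat\varphi(\omega)$. The transport identity and the unit sum now follow from (F1) and (3).

We next bound the derivatives of $W$. Differentiating the definition of $w$ gives $|w^{(j)}(u)|\le C\sigma^{-2}(1+|u|)$ for $1\le j\le7$. Hence
$$\sum_{t\ge0}\Big|\frac{d^j}{du^j}\,w(\gamma^tu)\Big|\le C\rho(1+|u|).$$
Also $w(u)\le\bar w(u):=\exp(-cu^2\sigma^{-2}\mathbf 1\{|u|\ge2\})$, and
$$\sum_{t:\,\gamma^t|u|\ge2}\gamma^{2t}u^2\ \ge\ \frac{(u^2-4)_+}{1-\gamma^2}\ \ge\ \frac H2(u^2-4)_+ .$$

On the support of $W$ we have $|u|\le\sigma$, so every $\bar w(\gamma^tu)$ is at least $e^{-c}$. Omitting up to seven factors from $\prod_t\bar w(\gamma^tu)$ therefore changes it by at most a constant factor. The Leibniz rule gives, for $0\le j\le7$,
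$$|W^{(j)}(u)|\le C\rho^7(1+|u|)^7e^{-c\rho(u^2-4)_+/2}.$$
As $\rho\ge1$, these derivatives have $L^1$ norm at most $C\rho^7$.

Since $W=1$ on the support of $\hat h$,
$$\varphi=\frac{\varphi_0+\rho^{-8}\varphi_1}{1+\rho^{-8}},\qquad \hat\varphi_0(u/\sigma)=\hat h(u)^{24},\qquad \hat\varphi_1(u/\sigma)=W(u).$$
By (F2), both $|\varphi_0(x)|$ and $\rho^{-7}|\varphi_1(x)|$ are at most $C\sigma^{-1}(1+|x|/\sigma)^{-7}$. This gives the decay bound.

Finally, $\varphi_0$ is a rescaled convolution power of $h$, so $\varphi_0[y]$ is a probability vector by (F1). Since $\|\varphi_1[y]\|_1\le C\rho^7$, we obtain $\|\varphi[y]\|_1\le1+C/\rho$. ∎

### Proof of Lemma 4 (Contraction)

For a rapidly decaying sequence $p$ with sum zero, Parseval's identity gives
$$\|p\|_*^2:=\sum_j\Big(\sum_{i\le j}p_i\Big)^2=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat p(\omega)|^2}{4\sin^2(\omega/2)}\,d\omega .$$
Because $x\cot x\ge3/4$ on $(0,\frac12]$, we have $\sin^2(\gamma\omega/2)\le\gamma^{3/2}\sin^2(\omega/2)$ for $|\omega|\le1$. By (3),
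$$\|p\tilde B_r\|_*^2\le\frac{\gamma^{3/2}}{2\pi}\int_{-1}^1\frac{|\hat p(\gamma\omega)|^2}{4\sin^2(\gamma\omega/2)}\,d\omega\le\gamma^{1/2}\|p\|_*^2 .$$
The map $\Pi$ keeps the partial sums with $-N\le j<2N$ and sets the others to zero. Hence
$$\|p\tilde B_r\Pi\|_*\le\gamma^{1/4}\|p\|_*.\tag{4}$$
The $\ell_2$ distance between grid measures with weights $p,p'$ is $\Delta^{1/2}\|p-p'\|_*$. Averaging (4) over $(R,X')$ proves the lemma. ∎

### Proof of Theorem 1 (Approximation error)

We have $\sigma\ge2$ and $\rho=\kappa H/C_1\ge C_0/C_1\ge1$. Also $\sigma^2\le H\le m\le CN$. Lemma 2 bounds the negative mass by $\kappa$.

Fix a reward sequence. Put $p_t=p_0B_{r_1}\cdots B_{r_t}$ and $y_t=G_t/\Delta\in[0,N]$. For $y\in[0,N]$, both ends of the grid are at distance at least $N$ from $y$. The decay in Lemma 3 gives
$$\|\varphi[y]\Pi-\varphi[y]\|_*^2\le C\sum_{j\ge N}(\sigma/j)^{12}\le CN^{-5}.$$
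By exact transport,
$$p_t-\varphi[y_t]=(p_{t-1}-\varphi[y_{t-1}])\tilde B_{r_t}\Pi+\big(\varphi[y_t]\Pi-\varphi[y_t]\big).$$
Applying (4) and $1-\gamma^{1/4}\ge1/(4H)$, we obtain
$$\|p_t-\varphi[y_t]\|_*\le CHN^{-5/2}\le CN^{-3/2}.$$

The same bound holds for $e_t=p_t-\varphi[y_t]\Pi=(p_t-\varphi[y_t])\Pi$. This sequence has at most $3N$ nonzero partial sums. By Cauchy–Schwarz their absolute values add up to at most $C/N$, and so $\|e_t\|_1\le C/N$ as well.

Since $N\ge c\rho$, Lemma 3 gives $\|p_t\|_1\le1+C/\rho$. This is at most $2$ when $C_0$ is large enough. Finally,
$$\ell_1\Big(\sum_jp_{t,j}\delta_{j\Delta},\ \delta_{G_t}\Big)\le\Delta\Big(\frac CN+\sum_j|j-y_t|\,|\varphi(j-y_t)|\Big)\le C\Delta\sigma\le\frac{CH}{m\sqrt\kappa}.\qquad∎$$

### Proof of Lemma 5 (Markov clocks)

We use Esseen's (1966) inequality: for any real random variable $V$ and any $D>0$,
$$\sup_x\mathbb P(|V-x|\le D)\le CD\int_0^{1/D}|\mathbb Ee^{i\omega V}|\,d\omega .$$

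Let $A\ge1$ be a constant depending only on $\beta$, to be chosen at the end. The hypothesis forces $n\ge1$, so the case $T<A$ is covered by taking $c_\beta\le1/A$. Assume $T\ge A$.

Add an independent counter $K_t$ that starts at zero and increases by one with probability $A/T$ at each step. Its purpose is to keep loops short. Give each path of $(S,K)$ with $t$ steps a weight equal to its probability times $(1+1/T)^{-t}$. The total weight of all paths is $T+1\le2T$. Let $J'=J\times\{0,1,\dots\}$. Call a path *correct* if it ends in $J'$ and the label of its final state is within $D$ of its length.

**Step 1: erase loops.** Take a path that ends in $J'$. Let $j_1$ be the first state of $J'$ that it visits. Erase the segment from that visit to the last visit to $j_1$. Let $j_2$ be the next state of $J'$ visited, and repeat. This produces distinct states $j_1,\dots,j_l$, erased segments of lengths $U_1,\dots,U_l\ge0$, and a remaining path that we call the *skeleton*.

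The paths with a given skeleton are obtained, each exactly once, by inserting at every $j_a$ a finite sequence of first-return loops that avoid $j_1,\dots,j_{a-1}$. Weights multiply under insertion. Thus the $U_a$ are independent under the normalized weights of these paths.

Let $f_a(\omega)$ be the sum of $\text{weight}\cdot e^{i\omega\cdot\text{length}}$ over the allowed loops at $j_a$. Then $f_a(0)<1$, and
$$\Phi_a(\omega):=\mathbb Ee^{i\omega U_a}=\frac{1-f_a(0)}{1-f_a(\omega)} .$$
In particular $\operatorname{Re}(1/\Phi_a)\ge1$, which gives
$$|\Phi_a(\omega)|^2\le\operatorname{Re}\Phi_a(\omega)\le\exp\big(-\mathbb E[1-\cos\omega U_a]\big).\tag{5}$$

**Step 2: loops make the length uncertain.** Keep the skeleton fixed. Let $v(x)=\min\{1,x^2/D^2\}$, $Y=\sum_av(U_a)$ and $\mu=\mathbb EY$. If $\mu>0$, let $\Lambda$ be the probability measure $\mu^{-1}v(x)\sum_a\mathbb P(U_a\in dx)$ on $(0,\infty)$. By (5) and Jensen's inequality,
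$$\prod_a|\Phi_a(\omega)|\le\int\exp\Big(-\frac{\mu(1-\cos\omega x)}{2v(x)}\Big)\Lambda(dx).$$

For each $x$, the average of the integrand over $\omega\in[0,1/D]$ is at most $C/\sqrt\mu$. For $x\le D$, this follows from $1-\cos\omega x\ge\omega^2x^2/3$. For $x>D$, periodicity bounds the average by $2\int_0^{2\pi}e^{-\mu(1-\cos s)/2}ds$.

The skeleton fixes the final label, so correctness confines $\sum_aU_a$ to a fixed interval of length $2D$. Esseen's and Markov's inequalities give, for every $y>0$,
$$\mathbb P(\text{correct},\ Y\ge y)\le\min\{C/\sqrt\mu,\ \mu/y\}\le C_2\,y^{-1/3},$$
with $C_2$ absolute. The final bound also holds if $\mu=0$. Summing over skeletons,
$$\text{the correct paths with }Y\ge y\text{ have total weight at most }2C_2Ty^{-1/3}.\tag{6}$$

**Step 3: many correct paths have large $Y$.** Return to the law of the chain. Let $Z$ count the pairs $(s,s')\in\{0,\dots,T-1\}^2$ with $K_s=K_{s'}$. We have $\mathbb EK_T=A$ and $\mathbb EZ\le2T^2/A$. So with probability at least $1-\beta/4$,
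$$K_T\le8A/\beta\qquad\text{and}\qquad Z\le16T^2/(\beta A).$$
Discard the trajectories on which this fails. On the others, discard the first $\lfloor\beta T/4\rfloor$ visits to $J$. In expectation, at least $\beta T/2$ correct times $t<T$ remain.

Consider the path up to such a time. It has $l\le n':=9An/\beta$. If $n'\ge\beta T/8$, the conclusion of the lemma already holds, so assume otherwise. The path makes more than $\beta T/4$ visits to $J'$, and at most $l+\sum_aU_a$ such visits. Hence $\sum_aU_a\ge\beta T/8$.

The erased segments share no steps, and the counter is constant on each of them. Therefore $\sum_aU_a^2\le Z$. Writing $U_a=\sqrt{v(U_a)}\max\{D,U_a\}$ and applying Cauchy–Schwarz gives
$$Y\ge y:=\frac{(\beta T/8)^2}{n'D^2+16T^2/(\beta A)} .$$

For $t<T$ we have $(1+1/T)^{-t}\ge1/3$. So the correct paths with $Y\ge y$ have total weight at least $\beta T/6$. By (6), $y\le(12C_2/\beta)^3$, that is,
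$$n'D^2+\frac{16T^2}{\beta A}\ge2c'T^2,\qquad 2c':=\Big(\frac\beta8\Big)^2\Big(\frac\beta{12C_2}\Big)^3 .$$
Choose $A=\max\{1,16/(\beta c')\}$. Then $n'D^2\ge c'T^2$, which proves the lemma. ∎

### Proof of Theorem 2 (Lower bound)

Let $\varepsilon$ be any number larger than the scheme's error on deterministic MRPs with at most two reward values.

**Step 1: locate the components.** Call $z$ *heavy* for $i$ if $\nu_i([z-2\varepsilon,z+2\varepsilon])\ge1/(4M)$. For each $i$, choose a maximal set of heavy points with pairwise distances greater than $4\varepsilon$, and call them the *marks* of $i$. Each component has at most $4M$ marks, and each of its heavy points is within $4\varepsilon$ of one of them.

Suppose $\|p\|_1\le M$ and $\eta=\sum_ip_i\nu_i$ satisfies $\ell_1(\eta,\delta_z)\le\varepsilon$. Then
$$\int_0^{2\varepsilon}\big(|F_\eta(z-u)|+|1-F_\eta(z+u)|\big)\,du\le\varepsilon,$$
so $\eta((z-u,z+u])\ge1/2$ for some $u\le2\varepsilon$. Components for which $z$ is not heavy contribute at most $1/4$ to this mass. Hence
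$$\sum_{i\text{ with a mark within }4\varepsilon\text{ of }z}|p_i|\ \ge\ \frac14 .\tag{7}$$

Every $z\in[0,H]$ is the return of a one-state MRP, so every such $z$ is within $4\varepsilon$ of a mark. This gives
$$\varepsilon\ge H/(32Mm).\tag{8}$$
Put $q=\min\{1,m/H\}$. If $q/(1-\gamma+\kappa)<2$, then (8) proves the theorem. Otherwise let $T=\lfloor1/(1-\gamma+\kappa)\rfloor$. Then $T\le H$, $\kappa T\le1$, and $qT\ge q/(2(1-\gamma+\kappa))\ge1$. It suffices to show $\varepsilon\ge c_M(H/m)\sqrt{qT}$.

**Step 2: choose a region with few marks.** Set
$$\beta=\frac1{128M^2},\qquad\theta=\frac{c_\beta}{32M},\qquad s=\frac{\theta qH}m .$$
Then $s\le1/2$, and $s\le\varepsilon$ by (8). If $8\varepsilon>sT$, the required bound follows from $qT\ge1$. Assume $8\varepsilon\le sT$.

For $z_0$ uniform on $[0,H/2]$, the expected number of marks in $[z_0-4\varepsilon,\ z_0+sT+4\varepsilon]$ is at most
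$$4Mm\cdot\frac{2sT}{H/2}=16M\theta qT .$$
Fix a $z_0$ with at most this many marks. Let $J$ be the set of components that have a mark in this interval, and let $n=|J|$.

Consider the MRP on $\{0,\dots,T-1\}$ in which state $0$ is absorbing with reward $\bar r=z_0/H$, and each state $t\ge1$ moves to $t-1$ with reward $r=\bar r+s\le1$. The return from state $t$ is
$$z_t=z_0+s(1+\gamma+\dots+\gamma^{t-1}).$$
Because $T\le H$, consecutive returns differ by between $s/3$ and $s$.

Let $p=p_0B_{\bar r}^{\,k}$. The vector $pB_r^{\,t}$ is the scheme's iterate number $k+t$ at state $t$. For large $k$, it therefore satisfies (7) with $z=z_t$, for all $t<T$. The marks involved all lie in the chosen interval.

**Step 3: read the scheme as a clock.** The rows of the entrywise absolute value $|B_r|$ sum to at most $1+2\kappa$. Let $(S_t)$ have initial law $|p|/M$ and transition matrix $|B_r|/(1+2\kappa)$, with all missing mass sent to an extra absorbing state. Since $(1+2\kappa)^T\le e^2<8$,
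$$\mathbb P(S_t=i)\ge\frac{|(pB_r^{\,t})_i|}{8M},\qquad t<T .$$
By (7), the expected number of times $t<T$ at which $S_t$ has a mark within $4\varepsilon$ of $z_t$ is at least $T/(32M)$. For each $i\in J$, keep only the mark that contributes most to this expectation. At least $T/(128M^2)=\beta T$ remains.

The times $t$ at which $z_t$ is within $4\varepsilon$ of a given mark lie in an interval of length $D=24\varepsilon/s\ge1$. Label each $i\in J$ by a point of the interval for its retained mark. Lemma 5 gives $n+D\sqrt n\ge c_\beta T$.

Since $n\le16M\theta qT\le c_\beta T/2$, we get $D\sqrt n\ge c_\beta T/2$. Therefore
$$\varepsilon=\frac{sD}{24}\ \ge\ \frac{\theta qH}{24m}\cdot\frac{c_\beta T}{2\sqrt{16M\theta qT}}\ \ge\ c_M\,\frac Hm\sqrt{qT}.\qquad∎$$

### Proof of Theorem 3 (Optimal representation size)

Both lower bounds on $\mathcal E$ are Theorem 2 with $M=2$. The first upper bound is Lemma 1. For the second, use Theorem 1 if $\kappa\ge C_0(1-\gamma)$ and Lemma 1 otherwise.

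Now let $\varepsilon\le1$. For large $C$, the size $m=\lceil CH/(\varepsilon\sqrt{1-\gamma+\kappa})\rceil$ is at least $\max\{H,2\}$, so it achieves error $\varepsilon$. Conversely, error at most $\varepsilon\le 1$ forces $m\ge cH$ by Theorem 2. Then $\min\{1,m/H\}\ge c$, and the same theorem gives $\varepsilon\ge cH/(m\sqrt{1-\gamma+\kappa})$. ∎

### Proof of Corollary 1 (Transfer to TD)

We claim that at each time and state there is a distribution over finite reward sequences under which the nonparametric estimate is $\mathbb E\,\delta_{G_k}$ and the weight vector is $\mathbb E[p_0B_{r_1}\cdots B_{r_k}]$. Initially it is the point mass on the empty sequence. An update keeps the distribution at $x$ with probability $1-\alpha$, and otherwise appends $r$ to a sequence drawn from the distribution at $x'$. The claim follows by induction. Convexity of $\ell_1$ and the tracking bound complete the proof. ∎
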